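# Attainable Cramer-Rao Bound for Arbitrary Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the Cramer-Rao bound (CRB) for a parameter confined to an arbitrary set. The span of the tangent cone, on which the existing CRB rests, is replaced by a Zariski tangent space. The resulting bound on the mean-square error can be larger by a factor equal to the dimension of the parameter. It admits any bias and any Fisher information matrix, and no larger bound can be built from those ingredients. When the bias is prescribed only up to a power of the number of observations, the least asymptotic covariance is also determined, for smooth regular models and arbitrary bounded sets. It is a staircase in that power, and one estimator reaches it at all points of the set.

## I. Introduction

The Cramer-Rao bound (CRB) turns a single matrix, the Fisher information, into a limit on the mean-square error (MSE) [1]. Knowing that the parameter lies in a set $\Theta\subset\mathbb R^k$ lowers this limit by restricting the Fisher information to a subspace. Such subspaces were identified for equality and inequality constraints [2]–[4], then for locally balanced sets [5], and recently, by Do and Lozano [6], for arbitrary sets (see Table I). Under smooth equality constraints, maximum likelihood attains the bound asymptotically [7]. For general sets, [6] does not establish whether its bound is the best possible.

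**Table I. Prior Art and its Subspaces**

| Reference | Constraint | Subspace |
|---|---|---|
| [2]–[4] | equality, inequality | null space of the equality-constraint gradient |
| [5] | locally balanced set | span of the feasible directions |
| [6] | any set | span of the tangent cone |
| **This paper**, exact bias | any set | Zariski tangent space |
| **This paper**, approximate bias | any set | tangent space of order $\rho$ |

This paper shows that it is not, once the model is continuously differentiable, and finds the bound that is.

- *A larger bound.* The CRB holds with a subspace that contains the span of the tangent cone (Thm. 2). The bound on the MSE can grow by a factor of $k$.
- *A converse.* No bound depending only on the set, the bias, and the Fisher information can be larger (Thm. 3).
- *Approximate bias.* The improvement survives small errors in the bias (Thm. 4). Each rate of decay of those errors has its own bound, which is attained in every smooth regular model (Thm. 5).

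Bounds of the Barankin type [8]–[10] and curvature corrections [11] can exceed a CRB, but they require more of the model than its Fisher information. That bias reduction can cost variance is known in other settings [12], [13]. Several tools used below are borrowed: differentiable versions of the Zariski tangent space [14], [15], U-statistics [16] expanded around a pilot estimate [17], [18], and the approach to efficiency through a growing list of moments [19].

Sec. II defines the two subspaces. Sec. III treats an exact bias and Sec. IV an approximate one. Examples are worked out in Sec. V, and Sec. VI discusses the scope of the results.

## II. Two Tangent Spaces

Fix $\theta\in\Theta$ and let $\vartheta$ denote a generic point. The tangent cone $\mathcal T$ consists of the limits of $\lambda_i(\vartheta_i-\theta)$ with $\vartheta_i\in\Theta$, $\vartheta_i\to\theta$, and $\lambda_i>0$. A function is *of class* $r\in\{1,2,\ldots,\infty\}$ if it is $C^r$, and *of class* $\mathsf d$ if it is merely differentiable. A prime on a function denotes its Jacobian matrix.

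**Definition 1.** *(Zariski tangent space)* For $r\in\{\mathsf d,1,\ldots,\infty\}$, the space $\mathcal Z^r$ consists of the vectors $u$ such that $h'(\theta)u=0$ for every function $h$ of class $r$ that vanishes on $\Theta$ near $\theta$.

**Example 1.** At the origin, the cusp $\Theta=\{(t^2,t^3):|t|\le1\}$ has as tangent cone the ray through $e_1$. If $h$ is $C^1$ and vanishes on $\Theta$, then $\partial_1h(0)=0$. By Rolle's theorem, $\partial_2h$ vanishes somewhere between $(t^2,-t^3)$ and $(t^2,t^3)$, so $\partial_2h(0)=0$ as well. Thus $\mathcal Z^1=\mathbb R^2$.

The second subspace allows the equations to hold only approximately, and to vary with the scale $\epsilon$ at which the set is viewed.

**Definition 2.** *(Tangent space of order $\rho$)* Let $\rho\ge1$. A vector $a$ is *normal of order $\rho$* if there are $s>\rho$, constants $N$ and $K$, and polynomials $q_\epsilon$ for all small $\epsilon>0$, of degree at most $N$ and with coefficients bounded by $K$, such that $\nabla q_\epsilon(0)\to a$ as $\epsilon\to0$ and

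$$
\Big|q_\epsilon\Big(\frac{\vartheta-\theta}{\epsilon}\Big)\Big|\le K\epsilon^{s-1}\qquad\text{for }\vartheta\in\Theta,\ \|\vartheta-\theta\|\le\epsilon. \tag{1}
$$

These vectors form a subspace, whose orthogonal complement is denoted by $\mathcal V^\rho$.

Some statements below are stronger for *semialgebraic* sets, which are described by finitely many polynomial equalities and inequalities, or for the wider family of *subanalytic* sets, which includes the images of compact boxes under analytic maps [20].

**Theorem 1.** For any $\Theta$, the following hold.

(A) There are inclusions

$$
\operatorname{span}\mathcal T=\mathcal Z^{\mathsf d}\subset\mathcal Z^1\subset\cdots\subset\mathcal Z^\infty,\qquad \operatorname{span}\mathcal T\subset\mathcal V^\rho\subset\mathcal Z^\infty,
$$

and $\rho\mapsto\mathcal V^\rho$ is a nondecreasing, right-continuous step function with at most $k$ jumps.

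(B) If $\Theta$ is subanalytic, then $\mathcal V^1=\operatorname{span}\mathcal T$.

(C) If $\Theta$ is semialgebraic, then $\mathcal V^\rho=\mathcal Z^\infty$ for all large $\rho$.

*Proof.* See App. A. ∎

## III. A Sharper Bound on the Covariance Matrix

The observation $y$ lies in a Euclidean space and has distribution $P_\vartheta$, defined for $\vartheta$ in an open set $\Omega\supset\Theta$. The model is *of class $r$ at $\theta$* if, near $\theta$, the likelihood ratio $\Lambda(\vartheta)=dP_\vartheta/dP_\theta$ exists and is of class $r$ as a map into $L^2(P_\theta)$. Regular exponential families with a natural parameter of class $r$, including Gaussian models, qualify. Unless indicated otherwise, expectations are taken under $P_\theta$. The score $S=\Lambda'(\theta)^\top$ has zero mean, and the Fisher information matrix is $J=\mathbb E[SS^\top]$.

As in [6], the bias $b$ is prescribed on $\Theta$ and extended to $\Omega$. Let

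$$
\psi(\vartheta)=\vartheta+b(\vartheta),\qquad D=\psi'(\theta)=I+\frac{\partial b}{\partial\theta}.
$$

To a subspace $\mathcal W=\operatorname{col}U$ are associated the matrix

$$
B(\mathcal W)=DU(U^\top JU)^\dagger U^\top D^\top \tag{2}
$$

and the column space condition

$$
\operatorname{col}(U^\top D^\top)\subset\operatorname{col}(U^\top JU). \tag{3}
$$

The CRB of [6] is $B(\operatorname{span}\mathcal T)$. The Schur complement argument behind it is needed here in the following form.

**Lemma 1.** Condition (3) holds if and only if $\sup_{u\in\mathcal W}(2v^\top Du-u^\top Ju)$ is finite for every $v$, and this supremum then equals $v^\top B(\mathcal W)v$. If

$$
\begin{bmatrix}C&G\\G^\top&J\end{bmatrix}\ge0 \tag{4}
$$

and $Gu=Du$ for all $u\in\mathcal W$, then (3) holds and $C\ge B(\mathcal W)$.

*Proof.* For the first claim, set $u=Ux$ and maximize the concave quadratic in $x$. For the second, evaluate the quadratic form of (4) at $(v,-u)$. ∎

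Subject to (3), then, $B(\mathcal W)$ does not depend on the choice of $U$ and grows with $\mathcal W$.

### A. The Bound

**Theorem 2.** Let the model and $b$ be of class $r$. If an estimator has bias $b$ on $\Theta$ and finite covariance $C_\theta$ at $\theta$, then (3) holds for $\mathcal Z^r$ and

$$
C_\theta\ \ge\ B(\mathcal Z^r)\ \ge\ B(\operatorname{span}\mathcal T). \tag{5}
$$

*Proof.* The mean $\mathbb E_\vartheta[\hat\theta]=\mathbb E[\hat\theta\Lambda(\vartheta)]$ is of class $r$ near $\theta$, with Jacobian $G=\mathbb E[\hat\theta S^\top]$ at $\theta$. Its difference from $\psi$ vanishes on $\Theta$, so $G$ and $D$ agree on $\mathcal Z^r$. The covariance of $(\hat\theta,S)$ has the form (4). Lemma 1 and Thm. 1 conclude the proof. ∎

The case $r=\mathsf d$ is the bound of [6]. If $J>0$ and $D$ is invertible, the difference of the two bounds in (5) has rank $\dim\mathcal Z^r-\dim\operatorname{span}\mathcal T$, because $J^{1/2}U(U^\top JU)^\dagger U^\top J^{1/2}$ is the projection onto $J^{1/2}\mathcal W$.

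For instance, consider unbiased estimation from $y\sim\mathcal N(\vartheta,\sigma^2I)$ at the tip of the cusp. The bound of [6] is $\sigma^2e_1e_1^\top$. Thm. 2 gives $\sigma^2I$, which $\hat\theta=y$ attains.

### B. Its Converse

**Theorem 3.** Take any $\Theta$, $\theta\in\Theta$, $J\ge0$, and $b$ of class $r$ such that (3) holds for $\mathcal Z^r$. For every $\delta>0$, there is a Gaussian model of class $r$ with Fisher information $J$ at $\theta$, and an estimator with bias $b$ throughout $\Theta$, such that

$$
C_\theta=B(\mathcal Z^r)+\delta I.
$$

*Proof.* See App. B. ∎

Hence $B(\mathcal Z^r)$ dominates every function of $(\Theta,\theta,b,J)$ that is a valid bound for all models of class $r$. The case $r=\mathsf d$ shows that any such improvement on [6] must assume more than differentiability.

## IV. The Attainable CRB

Estimators seldom have exactly a prescribed bias, and Thm. 3 is free to choose the model. This section fixes the model and relaxes the bias. Let $\hat\theta_n$ be based on $n$ independent observations from $P_\vartheta$. At $\theta$, denote its covariance by $C_n$ and the Jacobian of its mean by $G_n$.

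### A. Lower Bound

**Theorem 4.** Let the model and $b$ be of class $\infty$, with $J$ arbitrary. Suppose that $nC_n\to C$ and that, for some $s>\rho\ge1$,

$$
\sup_{\vartheta\in\Theta,\ \|\vartheta-\theta\|\le n^{-1/2}}\big\|\mathbb E_\vartheta[\hat\theta_n]-\psi(\vartheta)\big\|=O(n^{-s/2}). \tag{6}
$$

If $G_n$ converges, then (3) holds for $\mathcal V^\rho$ and

$$
C\ge B(\mathcal V^\rho). \tag{7}
$$

If $\Theta$ is subanalytic, $G_n$ need not converge, and $C$ may be the limit along any subsequence.

*Proof.* See App. C. ∎

The convergence of $G_n$ is automatic for estimators that are asymptotically linear in mean square, since $G_n$ is the cross-covariance of the estimator and the score.

### B. Attainment

**Theorem 5.** Let the closure $\bar\Theta$ be a compact subset of $\Omega$. Let the model and $b$ be of class $\infty$ on $\Omega$, and suppose that on $\bar\Theta$ the Fisher information is nonsingular and $\vartheta\mapsto P_\vartheta$ is injective. Fix $\rho\ge1$.

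(A) There is a sequence of estimators such that

$$
\sup_{\vartheta\in\Theta}\big\|\mathbb E_\vartheta[\hat\theta_n]-\psi(\vartheta)\big\|=o(n^{-\rho/2})
$$

and, simultaneously for every $\theta\in\Theta$ and every $v$,

$$
\limsup_{n\to\infty}\ n\,\mathbb E\Big[\big(v^\top(\hat\theta_n-\psi(\theta))\big)^2\Big]\le v^\top B(\mathcal V^\rho)v, \tag{8}
$$

with the right-hand side evaluated at $\theta$.

(B) For each $\theta\in\Theta$, there is a sequence satisfying (6) for some $s>\rho$, even with the supremum over all of $\Theta$, for which $G_n$ converges and $nC_n\to B(\mathcal V^\rho)$.

*Proof.* See App. D. ∎

Under the hypotheses of Thm. 5, three conclusions follow.

1. For any set, $B(\mathcal V^\rho)$ is the least element, in the Loewner order, among the limits $C$ considered in Thm. 4.
2. If $\Theta$ is subanalytic and $\rho>1$ is not a jump at $\theta$, the single estimator in (A) satisfies $nC_n\to B(\mathcal V^\rho)$. To see this, apply Thm. 4 with an order slightly below $\rho$.
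3. If $\Theta$ is semialgebraic, the staircase $B(\mathcal V^\rho)$ starts at the bound of [6] and ends at $B(\mathcal Z^\infty)$, the bound of Thm. 2.

## V. Some Constraint Sets and Their Staircases

In this section $b=0$ and $y\sim\mathcal N(\vartheta,I)$, so the bound on $n$ times the MSE is $\dim\mathcal V^\rho$.

### A. Manifolds, Convex Sets, and Sparse Vectors

Suppose that, near $\theta$, the set lies in a $C^\infty$ manifold of dimension $\dim\operatorname{span}\mathcal T$. The equations of that manifold force $\mathcal Z^\infty=\operatorname{span}\mathcal T$, and the staircase is flat. This covers smooth manifolds, convex sets, and sparse vectors. Thm. 5 then shows that the bound of [6] is attainable on bounded portions of these sets, corners included, with a bias decaying at any desired polynomial rate.

### B. Monomial Curves

**Example 2.** Let $\Theta=\{(t^k,t^{k+1},\ldots,t^{2k-1}):|t|\le1\}$ and $\theta=0$. Then

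$$
\mathcal V^\rho=\operatorname{span}\Big\{e_i:\ 1+\frac{i-1}{k}\le\rho\Big\}. \tag{9}
$$

Indeed, $|\vartheta_i|\le\|\vartheta\|^{1+(i-1)/k}$ on $\Theta$, so the remaining $e_i$ are normal of order $\rho$. Conversely, substitute $t=\epsilon^{1/k}w$ into (1). The result is a polynomial in $w$ of bounded degree that is $O(\epsilon^{s-1})$ on $|w|\le1/2$, so its coefficients are $O(\epsilon^{s-1})$ too. The nonlinear terms of $q_\epsilon$ contribute only powers $w^{2k}$ and higher. The coefficient of $w^{k+i-1}$ is therefore $\epsilon^{(i-1)/k}\partial_iq_\epsilon(0)$, which forces $a_i=0$ for the indices in (9).

Taking $\rho=2-1/k$, every estimator with bias $O(1/n)$ has an MSE of at least $(k-o(1))/n$ at the origin. The sample mean attains this, whereas [6] gives $1/n$. For odd $k$, the curve is the graph of a $C^1$ function of $\vartheta_1$, so the classical CRB for equality constraints is also loose by a factor of $k$.

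### C. Two Merging Sources

**Example 3.** For even $k$, consider the array response

$$
f(\omega)=\big(\cos\omega,\ \sin\omega,\ \ldots,\ \cos\tfrac{k\omega}2,\ \sin\tfrac{k\omega}2\big)
$$

and the signals produced by two sources of comparable strength,

$$
\Theta=\big\{\alpha f(\omega_1)+(1-\alpha)f(\omega_2):\ \alpha\in[\tfrac13,\tfrac23],\ |\omega_1|,|\omega_2|\le1\big\}.
$$

At $\theta=f(0)$, where the sources coincide,

$$
\mathcal V^\rho=\operatorname{span}\{f^{(i)}(0):1\le i\le\min(k,2\rho)\}. \tag{10}
$$

To prove this, let $\xi_1,\ldots,\xi_k$ be the coordinates of $\vartheta-\theta$ with respect to the vectors $f^{(i)}(0)/i!$, which form a basis by Vandermonde's determinant. With $t=\max(|\omega_1|,|\omega_2|)$,

$$
\xi_i=\alpha\omega_1^i+(1-\alpha)\omega_2^i+O(t^{k+1}).
$$

The first cosine gives $t^2=O(\|\vartheta-\theta\|)$. Hence $\xi_i=O(\|\vartheta-\theta\|^{i/2})$, and the gradient of $\xi_i$ is normal of order $\rho$ when $i>2\rho$.

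Conversely, let the distribution with masses $\alpha,1-\alpha$ at $\omega_1,\omega_2$ have zero mean, standard deviation $w\sqrt\epsilon$, and skewness $\gamma$, with $(w,\gamma)$ in a small fixed rectangle. Its standardized variable satisfies $X^2=\gamma X+1$. Its $i$th moment is thus $\epsilon^{i/2}w^i\pi_i(\gamma)$, where

$$
\pi_1=0,\qquad \pi_2=1,\qquad \pi_{i+1}=\gamma\pi_i+\pi_{i-1}.
$$

For $i\ge2$, $\pi_i$ is monic of degree $i-2$. Write $q_\epsilon$ in the coordinates $\xi$ and evaluate it at these moments divided by $\epsilon$. By (1), the resulting polynomial in $(w,\gamma)$ has coefficients $O(\epsilon^{s-1}+\epsilon^{(k-1)/2})$. Products of two or more moments cannot contribute to $w^i\gamma^{i-2}$, so its coefficient is $\epsilon^{i/2-1}\partial_iq_\epsilon(0)$. Thus $\partial_iq_\epsilon(0)\to0$ for $2\le i\le\min(k,2\rho)$. Finally, $f'(0)\in\mathcal T$, and (10) follows.

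The bound of [6] is $2/n$. By Thms. 4 and 5, the least asymptotic MSE under (6) is $\min(k,\lfloor2\rho\rfloor)/n$. Although the set has only three parameters, each further factor of $n^{-1/4}$ in the bias adds $1/n$ to the MSE, until the constraint brings no benefit.

## VI. Summary and Discussion

For a prescribed bias, the best bound based on the Fisher information is governed by the Zariski tangent space. For a bias prescribed up to a power of $n$, the attainable bound is governed by $\mathcal V^\rho$. On subanalytic sets, the span of the tangent cone corresponds to the weakest such requirement. Two limitations remain.

### A. Singular Fisher Information

Thms. 2–4 allow any $J$, but Thm. 5 does not. Some restriction is unavoidable: if only the first coordinate of the cusp is observed, its branches are indistinguishable and no estimator has vanishing bias throughout the set.

### B. Jumps and Exact Unbiasedness

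If the bias error is $O(n^{-\rho/2})$ with $\rho$ exactly at a jump, the results only place the optimum between the two adjacent steps. Also, Thm. 5 gives polynomially small errors in the bias, and its covariance limit is pointwise in $\theta$. In a given model, exact unbiasedness may cost more, as quantified by the Barankin bound [8].

## Appendix A

Take $\theta=0$.

*Part (A).* The spaces $\mathcal Z^r$ are nested by definition. If a differentiable $h$ vanishes on $\Theta$ near $0$ and $\lambda_i\vartheta_i\to u\in\mathcal T$, then $h'(0)u=\lim\lambda_ih(\vartheta_i)=0$. Thus $\operatorname{span}\mathcal T\subset\mathcal Z^{\mathsf d}$.

Conversely, let $a\perp\mathcal T$. By compactness of the unit sphere, $a^\top\vartheta=o(\|\vartheta\|)$ on $\Theta$, and hence on the open set

$$
O=\{\vartheta\ne0:\operatorname{dist}(\vartheta,\Theta)<\|\vartheta\|^2\}.
$$

Take a smooth $\chi:\mathbb R^k\setminus\{0\}\to[0,1]$ equal to one on $\bar\Theta\setminus\{0\}$ and to zero outside $O$. The function $(1-\chi(\vartheta))a^\top\vartheta$, extended by zero, is differentiable, vanishes on $\Theta$, and has gradient $a$ at $0$. Thus $\mathcal Z^{\mathsf d}=\operatorname{span}\mathcal T$.

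Next, let $a$ be normal of order $\rho$, and let $\vartheta_i\to0$ in $\Theta$ with $\vartheta_i/\|\vartheta_i\|\to u$. Put $\epsilon_i=\|\vartheta_i\|^\beta$ with $1/s<\beta<1$, so that $x_i=\vartheta_i/\epsilon_i\to0$. By (1) and the boundedness of the coefficients,

$$
|a^\top u|=\lim\frac{|q_{\epsilon_i}(x_i)-q_{\epsilon_i}(0)|}{\|x_i\|}\le\lim\frac{2K\epsilon_i^s}{\|\vartheta_i\|}=0.
$$

Hence $\operatorname{span}\mathcal T\subset\mathcal V^\rho$.

If $h$ is $C^\infty$ and vanishes on $\Theta$ near $0$, the Taylor polynomial of degree $N$ of $h(\epsilon x)/\epsilon$ satisfies (1) with $s=N+1$. Hence $\mathcal V^\rho\subset\mathcal Z^\infty$.

Monotonicity in $\rho$ is immediate and limits the number of jumps to $k$. A basis of the normal vectors of order $\rho$ remains normal for every order below the least of its exponents $s$, which gives right-continuity.

*Part (B).* For $a\perp\mathcal T$, the function $\sup\{|a^\top\vartheta|/\epsilon:\vartheta\in\Theta,\|\vartheta\|\le\epsilon\}$ is subanalytic in $\epsilon$ and tends to zero. By the Łojasiewicz inequality [20], it is $O(\epsilon^\beta)$ for some $\beta>0$. Thus $q_\epsilon(x)=a^\top x$ satisfies (1) with $s=1+\beta$.

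*Part (C).* Two known facts are used.

- **F1** (curve selection [20]). Every point in the closure of a subanalytic set is $\gamma(0)$ for some analytic arc $\gamma$ that lies in the set for small $t>0$.
- **F2** (formal local ideal of a semialgebraic set [21], [22]). Let $X\ni0$ be closed and semialgebraic. If, for every $r$, the degree-$r$ truncation of a formal power series is $o(\|x\|^r)$ on $X$, then the series is a finite combination, with formal coefficients, of convergent series that vanish on $X$ near $0$.

For an integer $r\ge1$, let $\mathcal I_r$ be the space of polynomials of degree at most $r$ that vanish at $0$ and are $o(\|\vartheta\|^r)$ on $\Theta$, or equivalently on $\bar\Theta$. Let $\mathcal G_r$ be the space of their gradients at $0$. Truncation maps $\mathcal I_{r+1}$ into $\mathcal I_r$, so $\mathcal G_r$ decreases and is eventually constant. Fix $r$ in that range.

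For $a\in\mathcal G_r$, the sets $\{p\in\mathcal I_i:\nabla p(0)=a\}$ are nonempty finite-dimensional affine spaces. Their images under truncation to any given degree stabilize, so a compatible sequence of elements can be chosen. It defines a formal series with gradient $a$ to which F2 applies. Hence $\mathcal G_r\perp\mathcal Z^\infty$, and it remains to show that normal vectors of large order lie in $\mathcal G_r$.

Consider the analytic arcs $\gamma$ from $0$ into $\Theta\setminus\{0\}$, and let $m_\gamma$ be the order of vanishing of $\gamma$. Applying F1 to the sets $\{\vartheta\in\Theta\setminus\{0\}:|p(\vartheta)|\ge c\|\vartheta\|^r\}$, $c>0$, shows that $\mathcal I_r$ is the common kernel of the functionals

$$
p\mapsto p(0),\qquad p\mapsto(p\circ\gamma)^{(i)}(0),\quad i\le rm_\gamma. \tag{11}
$$

By finite dimensionality, finitely many of them suffice. Let $\rho$ be at least as large as every $i$ among these.

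Let $a$ be normal of order $\rho$. Put $h_\epsilon(\vartheta)=\epsilon q_\epsilon(\vartheta/\epsilon)$, and let $p_\epsilon$ be its truncation to degree $r$. For each selected arc, let $\tilde\gamma$ be its Taylor polynomial of degree $\lceil s\rceil$. The gradient of $h_\epsilon$ is uniformly bounded on $\|\vartheta\|\le2\epsilon$, so (1) gives $h_\epsilon\circ\tilde\gamma=O(\epsilon^s)$ on an interval $[0,c\epsilon]$. As this is a polynomial of bounded degree,

$$
(p_\epsilon\circ\gamma)^{(i)}(0)=(h_\epsilon\circ\tilde\gamma)^{(i)}(0)=O(\epsilon^{s-i})\to0
$$

for each selected functional. Also $p_\epsilon(0)\to0$. Thus $\operatorname{dist}(p_\epsilon,\mathcal I_r)\to0$, and $a=\lim\nabla p_\epsilon(0)\in\mathcal G_r$. ∎

## Appendix B

For any $\mathcal W=\operatorname{col}U$ satisfying (3), the matrices

$$
M=DU(U^\top JU)^\dagger U^\top,\qquad G=MJ \tag{12}
$$

obey $GU=DU$ and $MJM^\top=B(\mathcal W)$. Take $\mathcal W=\mathcal Z^r$.

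The gradients in Definition 1 form a subspace, namely $(\mathcal Z^r)^\perp$, which contains the rows of $D-G$. Hence there is a map $h$ of class $r$ that vanishes on $\Theta$ near $\theta$ and has $h'(\theta)=D-G$. After multiplication by a smooth cutoff, it is defined on $\Omega$ and vanishes on all of $\Theta$. Let

$$
\nu(\vartheta)=\psi(\vartheta)-h(\vartheta)-\psi(\theta)-G(\vartheta-\theta),
$$

so that $\nu'(\theta)=0$. Let the observation consist of the independent vectors

$$
y_1\sim\mathcal N\big(J^{1/2}(\vartheta-\theta),I\big),\qquad y_2\sim\mathcal N\big(\nu(\vartheta),\delta I\big).
$$

A Gaussian likelihood ratio is a $C^\infty$ map from the mean into $L^2$, so this model is of class $r$. Its Fisher information at $\theta$ is $J$. The estimator

$$
\hat\theta=\psi(\theta)+MJ^{1/2}y_1+y_2
$$

has mean $\psi-h$, which equals $\psi$ on $\Theta$, and covariance $B(\mathcal Z^r)+\delta I$. ∎

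## Appendix C

The polynomials of Definition 2 will be extracted from the bias error of the estimator. Let $\sigma=n^{-1/2}$. For $\|x\|\le1$ and large $n$, put

$$
\Lambda_n(x)=\prod_{i=1}^n\Lambda(\theta+\sigma x)(y_i),\qquad \Delta_n(x)=\frac{\Lambda(\theta+\sigma x)-1}{\sigma}.
$$

Both are smooth maps into $L^2$, and $\Delta_n$ and each of its derivatives are bounded uniformly in $n$. Since $\Delta_n$ has zero mean,

$$
\mathbb E[\Lambda_n(x)\Lambda_n(\tilde x)]=\Big(1+\frac{\mathbb E[\Delta_n(x)\Delta_n(\tilde x)]}{n}\Big)^n.
$$

All derivatives of $(1+t/n)^n$ are bounded by $e^{|t|}$. Applying $\partial_x^\alpha\partial_{\tilde x}^\alpha$ at $\tilde x=x$ therefore shows that each $\partial^\alpha\Lambda_n(x)$ is bounded in $L^2$, uniformly in $n$ and $x$.

The rescaled bias error is

$$
\beta_n(x)=\frac{\mathbb E_{\theta+\sigma x}[\hat\theta_n]-\psi(\theta+\sigma x)}{\sigma}
=\mathbb E\Big[\frac{\hat\theta_n-\mathbb E\hat\theta_n}{\sigma}\Lambda_n(x)\Big]+\frac{\mathbb E\hat\theta_n-\psi(\theta+\sigma x)}{\sigma}.
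$$

As $nC_n$ is bounded, the Cauchy-Schwarz inequality bounds each derivative of $\beta_n$ of positive order, uniformly in $n$ and $x$. Moreover, $\beta_n'(0)=G_n-D$.

Choose $\eta>0$ such that $s_1=s/(1+\eta)$ is rational and exceeds $\rho$, and an integer $N\ge s/\eta$. For

$$
\tfrac12\sigma^{1+\eta}\le\epsilon\le\sigma^{1+\eta}, \tag{13}
$$

let $\lambda=\epsilon/\sigma$, and let $q_\epsilon$ be the Taylor polynomial of degree $N$ of $\beta_n(\lambda x)/\lambda$ at $0$. Its nonconstant coefficients are bounded, $q_\epsilon'(0)=G_n-D$, and the remainder on the unit ball is $O(\lambda^N)=O(\sigma^s)$. For $\vartheta\in\Theta$ with $\|\vartheta-\theta\|\le\epsilon$, (6) gives

$$
q_\epsilon\Big(\frac{\vartheta-\theta}{\epsilon}\Big)=O(\sigma^s/\epsilon)=O(\epsilon^{s_1-1}).
$$

At $\vartheta=\theta$, this also bounds the constant coefficient.

The intervals (13) cover all small $\epsilon$. If $G_n\to G$, the rows of $G-D$ are therefore normal of order $\rho$, so $G$ and $D$ agree on $\mathcal V^\rho$. The covariance of $\big(\sqrt n\,\hat\theta_n,\ n^{-1/2}\sum_iS(y_i)\big)$ converges to the matrix in (4), and Lemma 1 gives (3) and (7).

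Now let $\Theta$ be subanalytic, with $nC_n\to C$ only along a subsequence. Pass to a further subsequence on which the polynomials for $\epsilon=\sigma^{1+\eta}$ converge to some $q_0$. Then $G_n\to G=D+q_0'(0)$ along it.

Consider the pairs $(\epsilon,q)$ with $0<\epsilon<1$ and $q$ a polynomial map whose components satisfy the degree bound, the coefficient bound, and (1) with exponent $s_1$. They form a subanalytic set, because bounded subanalytic sets are stable under Boolean operations and projections [20]. Its closure contains $(0,q_0)$. By F1, it contains an arc tending to $(0,q_0)$, along which $\epsilon$ takes every small positive value. The rows of $G-D$ are thus normal of order $\rho$, and Lemma 1 applies as before. ∎

## Appendix D

A small part of the sample selects a polynomial that approximates $\psi$ on the relevant portion of $\Theta$. The rest of the sample estimates that polynomial without bias.

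*Step 1: bounded statistics.* Let $z_1,z_2,\ldots$ be the indicators of a countable algebra generating the Borel sets. They separate probability measures and span a dense subspace of each $L^2(P_\vartheta)$. Let $\mu_j(\vartheta)$ and $\Sigma_j(\vartheta)$ be the mean and covariance of $z=(z_1,\ldots,z_j)^\top$. The map $\mu_j$ is smooth, with $\mu_j'(\theta)=\mathbb E[zS^\top]$.

At each point of $\bar\Theta$, density and $J>0$ make $\mu_j'$ injective for large $j$. Hence finitely many open sets $O_i$ cover $\bar\Theta$, on each of which $\mu_j$ is an injective immersion for all large $j$. The compact set $\bar\Theta^2\setminus\bigcup_iO_i^2$ is covered by the increasing open sets $\{\mu_j(\vartheta)\ne\mu_j(\tilde\vartheta)\}$. Some $\mu_{j_0}$ is therefore an injective immersion on $\bar\Theta$, and embeds a neighborhood of it. Extending its inverse gives a smooth, compactly supported $g$ with

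$$
g(\mu_{j_0}(\vartheta))=\vartheta\quad\text{near }\bar\Theta.
$$

Functions of the first few coordinates are regarded as functions on $\mathbb R^j$ for all larger $j$. After a cutoff away from $\bar\Theta$, $\psi$ may be taken smooth on $\mathbb R^k$.

*Step 2: the estimator.* Fix a large $j$ for now, and set

$$
m=\Big\lceil\frac n{\log n}\Big\rceil,\qquad \delta=\frac{\log^2n}{\sqrt n},\qquad \epsilon=\delta\log n,\qquad \tau=\frac{n^{-\rho/2}}{\log n}.
$$

Let $c$ and $\hat\Sigma$ be the empirical mean and covariance of $z$ over the first $m$ observations. A polynomial map $F:\mathbb R^j\to\mathbb R^k$ is *admissible* if

$$
F(c+\epsilon x)=f_0+\epsilon\sum_{1\le|\alpha|\le j}f_\alpha x^\alpha,\qquad \|f_0\|,\|f_\alpha\|\le j, \tag{14}
$$

and

$$
\|F(\mu_j(\vartheta))-\psi(\vartheta)\|\le\tau\quad\text{for all }\vartheta\in\Theta\text{ with }\|\mu_j(\vartheta)-c\|_\infty\le\epsilon. \tag{15}
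$$

Write $T[\cdot]$ for the Taylor polynomial of degree $\lceil\rho\rceil$ at $c$. Since $\epsilon^{\lceil\rho\rceil+1}=o(\tau)$, the map $T[\psi\circ g]$ is admissible for every $c$ once $j$ and $n$ are large. The admissible maps thus form a nonempty compact convex set.

Select one by any rule based on $(c,\hat\Sigma)$, and put $A=F'(c)$. This pair takes finitely many values, so the selection is measurable. The estimator $\hat\theta_n$ is obtained by replacing each monomial $\xi_{i_1}\cdots\xi_{i_p}$ of $F(\xi)$ with the average of $z_{i_1}(y_{t_1})\cdots z_{i_p}(y_{t_p})$ over distinct $t_1,\ldots,t_p>m$. Its conditional mean, given the first $m$ observations, is $F(\mu_j(\vartheta))$.

*Step 3: bias and linearization.* The estimates in this step are uniform in $\vartheta\in\Theta$ and in the selection rule, with constants $K_j$ depending on $j$. Let $\mathcal E$ be the event that all first and second empirical moments of $z$, over the first $m$ observations, are within $\delta$ of their expectations. Hoeffding's inequality gives

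$$
P_\vartheta(\mathcal E^c)\le2j^2e^{-2\log^3n}.
$$

By (14), $\|\hat\theta_n\|\le K_jn^{j/2}$, so $\mathcal E^c$ contributes less than any power of $1/n$ to the first two moments. By (15), for large $n$,

$$
\|\mathbb E_\vartheta[\hat\theta_n]-\psi(\vartheta)\|\le2\tau. \tag{16}
$$

Expanding around $\mu=\mu_j(\vartheta)$ gives

$$
\hat\theta_n=\sum_\alpha\frac{\partial^\alpha F(\mu)}{\alpha!}W_\alpha,
$$

where $W_\alpha$ is the same kind of average formed from $z-\mu$. Two of its terms are uncorrelated unless they use the same set of observations, so $\mathbb E_\vartheta[W_\alpha^2]\le K_jn^{-|\alpha|}$. On $\mathcal E$, (14) gives $\|F'(\mu)-A\|\le K_j/\log n$ and $\|\partial^\alpha F(\mu)\|\le K_j\epsilon^{1-|\alpha|}$ for $|\alpha|\ge1$. Since $\sqrt n\,\epsilon=\log^3n$ and $\sqrt n\,\tau\le1/\log n$,

$$
\sqrt n\,(\hat\theta_n-\psi(\vartheta))=1_{\mathcal E}\sqrt{n-m}\,A(\bar z-\mu)+R,\qquad \mathbb E_\vartheta\|R\|^2\le\frac{K_j}{\log^2n}, \tag{17}
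$$

where $\bar z$ is the average over the last $n-m$ observations. On $\mathcal E$, also,

$$
\|A(\hat\Sigma-\Sigma_j(\vartheta))A^\top\|\le K_j\delta. \tag{18}
$$

From here on, let $j=j(n)\to\infty$ so slowly that (16) holds and the bounds in (17) and (18) tend to zero. This choice depends neither on $\vartheta$ nor on the selection rule.

*Step 4: an admissible map of nearly optimal variance.* Fix the true $\theta\in\Theta$. Take $M$ and $G$ from (12) with $\mathcal W=\mathcal V^\rho$, and put $\phi=MS$. Then $\mathbb E[\phi\phi^\top]=B(\mathcal V^\rho)$ and $\mathbb E[\phi S^\top]=G$. For every $\zeta>0$, there are $l\ge j_0$ and a $k\times l$ matrix $A_*$ with

$$
\mathbb E\|A_*(z-\mu_l(\theta))-\phi\|^2\le\zeta^2,\qquad A_*\mu_l'(\theta)=G. \tag{19}
$$

Indeed, density provides a matrix $A_1$ making the first quantity arbitrarily small. Then $G-A_1\mu_l'(\theta)$ is small by the Cauchy-Schwarz inequality, and adding $(G-A_1\mu_l'(\theta))\,g'(\mu_l(\theta))$ to $A_1$ enforces the equality.

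The rows of $D-G$ are normal of order $\rho$. Stack their polynomials into $q_\epsilon$, with a common exponent $s>\rho$. Let $L$ be a Lipschitz constant of $g$ for the maximum norm on its domain, put $\epsilon_1=2L\epsilon$, and define

$$
h(\vartheta)=\epsilon_1q_{\epsilon_1}\Big(\frac{\vartheta-\theta}{\epsilon_1}\Big),\qquad H(\xi)=\psi(g(\xi))+A_*\big(\xi-\mu_l(g(\xi))\big),
$$

$$
F_*=T[H]-h\circ T[g].
$$

Here $H$ is smooth near $\mu_l(\theta)$. The following three properties hold uniformly on $\mathcal E$. Their constants do not depend on $j$, because $F_*$ involves only $l$ coordinates.

1. The degree of $F_*$ and its coefficients in (14) are bounded. This is because $g(c)-\theta=O(\delta)$, so $(T[g](c+\epsilon x)-\theta)/\epsilon_1$ has bounded coefficients.
2. The error of $F_*$ in (15) is $o(\tau)$. Every $\vartheta$ in (15) has $\|\vartheta-\theta\|\le\epsilon_1$, so $h(\vartheta)=O(\epsilon^s)$ by (1). Also, $H(\mu_l(\vartheta))=\psi(\vartheta)$, both Taylor remainders are $O(\epsilon^{\lceil\rho\rceil+1})$, and $h'$ is bounded within $2\epsilon_1$ of $\theta$.
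3. $F_*'(c)\to A_*$. Since $\delta/\epsilon\to0$, it holds that $h'(g(c))\to D-G$. With $g'$ evaluated at $\mu_l(\theta)$, the limit of $F_*'(c)$ is $Dg'+A_*-Gg'-(D-G)g'=A_*$.

*Step 5: proof of (A).* Select the admissible $F$ that minimizes $\operatorname{tr}Q$, where $Q=A\hat\Sigma A^\top$. This rule does not involve $\theta$, and (16) gives the claimed bias.

Fix a unit vector $v$ and $\kappa\in(0,1)$. On $\mathcal E$, the map

$$
(1-\kappa)\big[(I-vv^\top)F+vv^\top F_*\big]+\kappa F_*
$$

has coefficients bounded by $(1-\kappa)j+O(1)$ and error in (15) at most $(1-\kappa)\tau+o(\tau)$. It is therefore admissible for large $n$. With $Q_*=F_*'(c)\hat\Sigma F_*'(c)^\top$, the optimality of $F$ and the convexity of the objective give

$$
\operatorname{tr}Q\le(1-\kappa)\big(\operatorname{tr}Q-v^\top Qv+v^\top Q_*v\big)+\kappa\operatorname{tr}Q_*,
$$

and hence

$$
v^\top Qv\le v^\top Q_*v+\frac{\kappa}{1-\kappa}\operatorname{tr}Q_*.
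$$

Uniformly on $\mathcal E$, $Q_*\to A_*\Sigma_l(\theta)A_*^\top$. Apply (17) and (18), and let $\kappa\to0$. The left-hand side of (8) is then at most $v^\top A_*\Sigma_l(\theta)A_*^\top v$. By (19), this tends to $v^\top B(\mathcal V^\rho)v$ as $\zeta\to0$.

*Step 6: proof of (B).* By right-continuity, there is $\rho_1>\rho$ with $\mathcal V^{\rho_1}=\mathcal V^\rho$ at $\theta$. Run Steps 2–4 with $\rho_1$, so that (16) gives (6) with $s=\rho_1$.

This time, select $F$ to minimize $\mathbb E\|A(z-\mu_j(\theta))-\phi\|^2$, the expectation being over a fresh observation. By comparison with $F_*$, the minimum is at most $(\zeta+o(1))^2$ on $\mathcal E$ for every $\zeta>0$. Then (17) yields

$$
\sqrt n\,(\hat\theta_n-\psi(\theta))-\frac1{\sqrt{n-m}}\sum_{i>m}\phi(y_i)\to0
$$

in mean square. Consequently, $nC_n\to B(\mathcal V^\rho)$ and $G_n\to\mathbb E[\phi S^\top]=G$. ∎
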